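# Minimax Rates for Online Aerial FL with Gradient Shift and Probabilistic Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aerial connected vehicles (ACVs) can train a shared model on data that change as they fly. Pervej et al. analyzed such a system with model pruning and probabilistic quantization. Their bound concerns a masked gradient, assumes bounded gradient dissimilarity, and contains a pruning error that does not vanish. We give an algorithm with the same per-round budget and bound its full gradient, with no pruning floor. A condition at the initial model replaces the dissimilarity assumption. A lower bound for all randomized algorithms shows that our rate is optimal, without logarithmic factors, jointly in the horizon, data shift, gradient noise, fleet size, quantizer variance and probability of an unquantized upload. The rate also improves the best heterogeneous bound known to us for static data. Finally, with exact gradients and small error, the optimal rate can be attained without knowing the mean squared shift, whereas the mean shift admits no such adaptation.

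## I. Introduction

A fleet of ACVs that senses while it flies has a different training loss in every round. Federated learning (FL) must then follow a moving set of stationary points, using a few gradient evaluations and one short uplink message per vehicle and round.

These constraints interact. Averaging over more rounds suppresses sampling and quantization errors, but the averaged information grows stale. We determine the best possible balance in the setting of the 2CEOAFL algorithm of Pervej et al. [1].

### A. State-of-the-Art Convergence Guarantees

Analyses of pruned FL typically reach only a neighborhood of a stationary point [1]–[3]. For changing non-convex losses, [4] measures stationarity of window averages, and [5] bounds the instantaneous gradient using shifts in function values. Hallak [6] uses shifts in gradients, as [1] does, but for a single learner on a compact domain. Restarts under a variation budget were developed for convex losses in [7].

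More is known about compression with static data. Consider $U$ clients with independent unbiased compressors of relative variance $\omega$. With exact gradients, MARINA [8] and DASHA [9] pay a factor $1+\omega/\sqrt U$ in rounds. Shadowheart SGD [10] is optimal, within a class of centralized methods, for noisy gradients and identical data. For heterogeneous data and bounded-variance gradients, the strongest bound known to us is that of M4 [11].

### B. Research Gaps and Our Contributions

These results do not determine what quantization costs when the data change. Moreover, the shift term in [1, Theorem 1] is too small to be valid, as Section IV shows. Our contributions are as follows.

1. We bound the full global gradient for a reset-and-track algorithm, RT-AFL, with no pruning floor and no global dissimilarity bound (Theorem 1).
2. We prove a matching lower bound for all randomized algorithms, including those with local steps and arbitrary pruning (Theorem 2).
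3. With exact gradients, we show that adaptation to an unknown shift is possible for its mean square, at small error, and impossible for its mean (Theorem 3).

## II. System Model

### A. General System Model

A central server (CS) and $U$ ACVs run rounds $t=0,\dots,T-1$ from a given model $w^0\in\mathbb R^p$. Round $t$ has three stages.

1. The CS chooses $w^t$ from the information it has received and broadcasts to the ACVs.
2. Each ACV evaluates at most $K$ stochastic gradients of its current loss, at adaptively chosen points.
3. ACV $u$ chooses a vector $d\in\mathbb R^p$. It uploads $d$ with probability $\mathfrak q_u^t$, and the quantized vector $Q(d)$ otherwise. The CS sees which case occurred.

An *algorithm* is any randomized procedure of this form. With $\rho$ dense and $\kappa$ pruned local steps, 2CEOAFL is an algorithm with $K=\rho+\kappa$.

Our method also respects the payload restriction of [1]: $d$ has at most $(1-\delta_u^t)p$ nonzero entries. Here $\delta_u^t\le\delta_{\rm th}<1$, and $(1-\delta_u^t)p$ is an integer.

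### B. Data Distribution Model

The datasets $\mathcal D_u^t$ form an arbitrary fixed sequence. Write $f_u^t=f_u(\cdot\,|\,\mathcal D_u^t)$ and $f^t=\frac1U\sum_uf_u^t$. Our performance measure is

$$\theta=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^t(w^t)\|^2 .$$

No mask is applied to this gradient.

## III. Reset-and-Track Online Aerial FL Algorithm

### A. Proposed RT-AFL Algorithm

The constants $\beta,\sigma,q,\Delta$ are specified in Section III-B. Put $A=\beta\Delta$ and $\bar\sigma^2=\sigma^2/(UK)$.

**Uploads.** To send a vector $z$, an ACV draws a uniformly random mask $\mathbf m$ with $(1-\delta_u^t)p$ ones and takes $d=\mathbf m\odot z$. Define

$$\omega_u^t=\frac{1+q}{(1-\delta_u^t)(1+q\,\mathfrak q_u^t)}-1,\qquad \omega=\max_{u,t}\omega_u^t. \tag{1}$$

The CS decodes a raw message by multiplying it by $1+\omega_u^t$. It multiplies a quantized message by $(1+\omega_u^t)/(1+q)$.

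**Parameters.** For $\varepsilon>0$, let

$$\mathsf R_\omega(\varepsilon)=\frac A{\varepsilon^2}\left[1+\frac\omega U\min\Big\{\frac A{\varepsilon^2},\sqrt U\Big\}+\frac{\sqrt\omega\,\bar\sigma}{\varepsilon}+\frac{\bar\sigma^2}{\varepsilon^2}\right]. \tag{2}$$

Given an integer $n\ge1$, set

$$B=\Big\lceil\frac{5000}{n}\,\mathsf R_\omega\big(\sqrt{A/n}\big)\Big\rceil,\qquad b=\frac1{1+2\omega/B},\qquad a=\frac1{\sqrt{\min\{n,1/b\}}}. \tag{3}$$

**Phases.** Each phase starts from $x_0=w^0$, with memories $y_u^0=h_u^0=0$. Its step $k$ lasts $2B$ rounds, during which $w^t=x_k$.

1. In each of the first $B$ rounds, ACV $u$ chooses a point $\bar w_u^t$ and then draws $K$ stochastic gradients there. Let $G_u^k$ be the average of all $KB$ gradients.
2. In each of the next $B$ rounds, it sends, with fresh randomness,
$$z_u^k=G_u^k-y_u^k-\tfrac ba\,(h_u^k-y_u^k).$$
Let $c_u^k$ be the average of the decoded messages. Both sides know this vector.
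3. The updates are
$$y_u^{k+1}=y_u^k+a(G_u^k-y_u^k),\qquad h_u^{k+1}=h_u^k+a\,c_u^k,$$
$$v_k=\frac1U\sum_u(h_u^k+c_u^k),\qquad x_{k+1}=x_k-v_k/\beta .$$
4. The CS raises an *alarm* if $\sum_{j\le k}\|v_j\|^2>16A$. After an alarm, or after $n$ steps, it discards $x_{k+1}$ and starts a new phase.

The default is *dense evaluation*, $\bar w_u^t=w^t$. An ACV may instead evaluate the full gradient at pruned weights, as in [14]. In upload rounds we put $\bar w_u^t=w^t$.

The memories build on DIANA [12], DASHA [9] and momentum error feedback [13]. Repeated compression of one batch appears in [10]. The point of our combination is that $c_u^k$ enters the step with weight one and the memory with the smaller weight $a$. The choice (3) balances the lag of the memory against the noise stored in it.

### B. Convergence Analysis of RT-AFL Algorithm

The first three assumptions are those of [1], with the noise bound required only in expectation. All sampling and upload randomness is independent across uses and ACVs.

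**Assumption 1** (Smoothness). Every $\nabla f_u^t$ is $\beta$-Lipschitz.

**Assumption 2** (Stochastic gradients). A stochastic gradient of $f_u^t$ is unbiased and has variance at most $\sigma^2$.

**Assumption 3** (Quantizer). $\mathbb EQ(d)=d$ and $\mathbb E\|Q(d)-d\|^2\le q\|d\|^2$.

**Assumption 4** (Initial model). For every $t$,

$$f^t(w^0)-\inf f^t\le\Delta,\qquad \frac1U\sum_u\|\nabla f_u^t(w^0)\|^2\le2\beta\Delta .$$

A nonnegative $\beta$-smooth function satisfies $\|\nabla f\|^2\le2\beta f$. For cross-entropy or squared error, Assumption 4 therefore holds as soon as $f^t(w^0)\le\Delta$, however different the clients are. Some such condition is needed: the losses $f_u^t(w)=tw$ have constant shift, yet every algorithm has $\theta$ of order $T^2$.

**Definition 1** (Data shift). As in [1], let $\Phi_u^t\ge\sup_w\|\nabla f_u^t(w)-\nabla f_u^{t-1}(w)\|^2$, with $\Phi_u^0=0$. Put

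$$\varphi_t=\Big(\frac1U\sum_u\Phi_u^t\Big)^{1/2},\qquad \bar\varphi=\frac1T\sum_t\varphi_t,\qquad \bar\Phi=\frac1T\sum_t\varphi_t^2 .$$

The bound of [1] uses $\bar\Phi$. We always have $\bar\varphi\le\sqrt{\bar\Phi}$, and $\bar\varphi$ is much smaller when shifts come in bursts.

For a budget $\varphi\ge0$, define $\varepsilon_\omega>0$ and the rate $\mathcal R_\omega$ by

$$\mathsf R_\omega(\varepsilon_\omega)\Big(\frac1T+\frac\varphi{\varepsilon_\omega}\Big)=1,\qquad \mathcal R_\omega=\min\{A,\varepsilon_\omega^2\}. \tag{4}$$

The left side of the equation is a sum of eight terms, each decreasing at least as fast as $\varepsilon^{-2}$. Setting each term equal to one gives

$$\begin{aligned}
\varepsilon_\omega^2\asymp{}&\underbrace{\frac AT+\sqrt{\frac{\bar\sigma^2A}T}}_{\text{optimization and noise}}
+\underbrace{\min\Big\{A\sqrt{\frac\omega{UT}},\frac{\omega A}{\sqrt U\,T}\Big\}+\Big(\frac{\sqrt\omega\,\bar\sigma A}T\Big)^{2/3}}_{\text{compression}}\\
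&+\underbrace{(A\varphi)^{2/3}+(\bar\sigma^2A\varphi)^{2/5}}_{\text{shift}}
+\underbrace{\min\Big\{\Big(\frac{\omega A^2\varphi}U\Big)^{2/5},\Big(\frac{\omega A\varphi}{\sqrt U}\Big)^{2/3}\Big\}+(\sqrt\omega\,\bar\sigma A\varphi)^{1/2}}_{\text{shift and compression}} .
\end{aligned} \tag{5}$$

Throughout, $C$ and the constants hidden in $\asymp$ and $\lesssim$ are universal.

**Theorem 1** (Upper bound). *Under Assumptions 1–4, RT-AFL satisfies, for every $n\ge1$,*

$$\theta\le C\left[\frac An+\frac{AB}T+\min\Big\{B\bar\varphi\sqrt{nA},\ (A^2B^2\bar\Phi)^{1/3}+B^2\bar\Phi\Big\}+\mathcal P\right], \tag{6}$$

*where $\mathcal P=\frac{\beta^2}{UT}\sum_{t,u}\mathbb E\|\bar w_u^t-w^t\|^2$. If $\bar\varphi\le\varphi$ and $n=\lfloor A/\mathcal R_\omega\rfloor$, then $\theta\le C(\mathcal R_\omega+\mathcal P)$. In particular, dense evaluation gives*

$$\theta\le C\,\mathcal R_\omega .$$

**Theorem 2** (Lower bound). *Fix $U\ge2$, $K,T\ge1$, $\beta,\Delta>0$, $\sigma,q,\varphi\ge0$ and $\mathfrak q_u^t\equiv\mathfrak q\in[0,1]$. Put*

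$$\omega_0=\frac{q(1-\mathfrak q)}{1+q\mathfrak q}.$$

*In every sufficiently large dimension, each algorithm has an instance (losses, stochastic gradients and quantizer) that satisfies Assumptions 1–4, has $\Phi_u^t\le\varphi^2$ for all $u,t$, and gives*

$$\theta\ge\mathcal R_{\omega_0}/C .$$

**Theorem 3** (Unknown shift). *Let $\sigma=0$.*

*(i) Run RT-AFL with dense evaluation and $n=T$, which uses no information about the shift. Evaluate (4) at $\varphi=\sqrt{\bar\Phi}$. Under Assumptions 1–4, $\theta\le C\mathcal R_\omega$ whenever $\varepsilon_\omega^2\le A/\sqrt U$.*

*(ii) Let uploads be exact, $c\ge1$ and $T\ge16c$. Suppose an algorithm has $\theta\le cA/T$ on every static instance satisfying Assumptions 1–4. Then it has $\theta\ge A/(256c)$ on some instance satisfying the same assumptions with $\bar\varphi\le\sqrt{A/T}$. If this budget is known, $\theta\le CAT^{-1/3}$ is attainable.*

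The proofs are in the Supplementary Materials.

**Remark 1** (Optimality). For constant $\mathfrak q$, (1) gives $\omega\le(\omega_0+\delta_{\rm th})/(1-\delta_{\rm th})$. Hence $\mathsf R_\omega\le C\mathsf R_{\omega_0}/(1-\delta_{\rm th})$, and the same inequality holds for $\mathcal R$. Thus $\mathcal R_{\omega_0}$ is the minimax rate whenever $\delta_{\rm th}$ is bounded away from one, as for the value $0.7$ used in [1]. This holds whether the budget constrains $\bar\varphi$, $\sqrt{\bar\Phi}$ or $\max_t\varphi_t$.

**Remark 2** (Pruning and cost). If $\|\bar w_u^t-w^t\|^2\le\delta_u^t\|w^t\|^2$, as assumed in [1], then $\mathcal P$ is at most the pruning term of [1]. That term can be avoided at no extra cost. In the time and energy model of [1], a round costs $\rho+\kappa(1-\delta_u^t)$ dense gradients, so dense evaluation with $K=\lfloor\rho+\kappa(1-\delta_{\rm th})\rfloor$ fits the budget.

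Since $\rho+\kappa\le2K/(1-\delta_{\rm th})$, Theorem 2 shows that no use of $\rho+\kappa$ dense or pruned evaluations gains more than a factor depending on $\delta_{\rm th}$. If only $\rho$ dense evaluations are possible, Theorem 1 applies with $K=\rho$.

### C. Limitations and Future Works

Theorem 1 concerns a modified algorithm that stores a few additional model-sized vectors per ACV. Its constants are not optimized, and we report no experiments. Theorem 2 is a worst case over dimensions and over Assumptions 1–4, so particular losses or quantizers may be easier. We do not determine the best adaptation to unknown $\bar\Phi$ when $\sigma>0$.

## IV. Comparisons and Discussions

### A. The Bound for 2CEOAFL

Take constant $\mathfrak q$ and constant learning rates $\eta\le1/(\beta\kappa(2+q))$ and $\tilde\eta<1/(2\sqrt{2\rho_1}\beta\kappa)$. Then [1, Theorem 1] bounds the masked analogue of $\theta$ by

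$$\frac{2(f^0(w^0)-\mathbb Ef^T(w^T))}{\eta\kappa T}+16\beta^2\kappa^2\tilde\eta^2\bar\Phi, \tag{7}$$

plus noise, dissimilarity and pruning terms. Here $\rho_1\ge1$ is a dissimilarity constant.

This statement needs correction when the data change. Let $f_u^t(w)=\frac12(w-t)^2$ and $w^0=0$, with exact gradients, raw uploads and no pruning. Then $\beta=\rho_1=1$, the three extra terms vanish, and (7) is below $2$. The lag $e_t=t-w^t$ satisfies

$$e_{t+1}=(1-\eta\kappa')e_t+1,\qquad \kappa'=\sum_{\tau<\kappa}(1-\tilde\eta)^\tau\le\kappa .$$

Hence $\theta\to(\eta\kappa')^{-2}\ge4$. The proof in [1] applies the smoothness inequality across two different datasets. Theorem 2 shows that no choice of learning rates can remove the shift error.

For static data, tuning the bound of [1] gives the order

$$\frac{(1+q)A}T+\sqrt{\frac{(1+q(1-\mathfrak q))A\sigma^2}{U\kappa T}}+\text{pruning floor}.$$

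At equal cost and fixed $\delta_{\rm th}$, (5) has no floor and no quantization factor in its $T^{-1/2}$ term. Its $T^{-1}$ term has $\omega_0/\sqrt U$ in place of $q$. Its mixed term is at most $\omega A/T+\sqrt{\bar\sigma^2A/T}$ by Young's inequality, so it loses nothing in the comparison.

### B. Static Data

Put $x=\bar\sigma^2/\varepsilon^2$. With a free downlink, the guarantee for M4 [11, Theorem 3.5] corresponds to

$$O\Big(\frac A{\varepsilon^2}\Big[1+\frac\omega{\sqrt U}+(\omega^2x)^{1/3}+x\Big]\Big)$$

rounds for squared gradient norm $\varepsilon^2$. Under Assumption 4, Theorem 1 replaces $(\omega^2x)^{1/3}$ by $(\omega x)^{1/2}$, the term obtained for identical data in [10]. The resulting bound is never larger in order. It is smaller by a factor of order $U^{1/6}$ when $x=\omega/U\ge1$.

### C. Design Consequences

The two upload parameters matter only through $\omega_0\le\min\{q,(1-\mathfrak q)/\mathfrak q\}$. A constant fraction of raw uploads therefore recovers the unquantized rate for every quantizer. For $\sigma>0$, long missions and small shift, the optimal error has order $(\beta\Delta\sigma^2\varphi/(UK))^{2/5}$. In that regime, enlarging the fleet helps at the rate $U^{-2/5}$.

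## V. Conclusions

We determined the minimax stationarity rate of online FL with gradient shift and probabilistic quantization. Resets control the effect of the shift, two memories control the compression error, and masking the messages instead of the weights removes the pruning floor. The remaining terms cannot be improved in the worst case.

# Supplementary Materials

**Additional notation.** For a family $z=(z_u)$ of vectors, $\bar z=\frac1U\sum_uz_u$ and $\|z\|_*^2=\frac1U\sum_u\|z_u\|^2$. Thus $\|\bar z\|\le\|z\|_*$. Symbols introduced within an appendix are local to it.

## Appendix A. Proof of Theorem 1

If $T<2B$, the algorithm only plays $w^0$, so $\theta\le2A\le4AB/T$. Assume from now on that $T\ge2B$. Complete the last step with fictitious rounds that have no shift and use dense evaluation. There are then $I=\lceil T/(2B)\rceil\le T/B$ steps in total.

### 1) The upload error

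Suppress the indices $u,t$, and put

$$\gamma=(1-\delta)\Big(\mathfrak q+\frac{1-\mathfrak q}{1+q}\Big)=\frac1{1+\omega_u^t}.$$

Let $\Pi$ be the received message, divided by $1+q$ if it is quantized. The random mask and Assumption 3 give $\mathbb E\Pi=\gamma z$ and $\mathbb E\|\Pi\|^2\le\gamma\|z\|^2$. The decoded message $\Pi/\gamma$ is therefore unbiased, with variance at most $\omega\|z\|^2$.

Write $\xi_u^k=c_u^k-z_u^k$ and $\omega_B=\omega/B$. Given everything before the uploads of step $k$, the $\xi_u^k$ are independent and centered, and

$$\mathbb E\|\xi_u^k\|^2\le\omega_B\|z_u^k\|^2. \tag{8}$$

### 2) One phase

Condition on the history before a phase. Let $N\le n$ be its number of steps. The indicator $\iota_k=\mathbf 1\{k<N\}$ is determined before step $k$ and is nonincreasing in $k$.

Let step $k$ begin in round $t_k$, and define

$$\mu_u^k=\nabla f_u^{t_k}(x_k),\qquad V_k=\sum_{t=t_k+1}^{t_k+2B}\varphi_t,\qquad d_k=\min\{V_k,12\sqrt{nA}\},$$

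$$P_k=\frac{\beta^2}{UB}\sum_{t=t_k}^{t_k+B-1}\sum_u\|\bar w_u^t-x_k\|^2 .$$

With all sums over $k<N$, put

$$V=\sum V_k,\qquad D=\sum d_k^2,\qquad P=\sum P_k,\qquad \mathcal E=\sum\|v_k-\bar\mu^k\|^2 .$$

The alarm rule and Cauchy–Schwarz give, on every sample path,

$$\sum_{k\le N-2}\|v_k\|^2\le16A,\qquad \beta\|x_k-x_0\|\le4\sqrt{NA}\quad(k<N). \tag{9}$$

By Assumptions 1 and 4, $\|(\nabla f_u^t(x_k))_u\|_*\le\sqrt{2A}+4\sqrt{nA}\le6\sqrt{nA}$ for every $t$. Together with Definition 1, this yields

$$\|(\nabla f_u^t(x_k))_u-\mu^k\|_*\le d_k\qquad(t_k\le t\le t_k+2B). \tag{10}$$

Consequently,

$$\|\mu^0\|_*^2\le2A,\qquad \|\mu^k-\mu^{k-1}\|_*\le\|v_{k-1}\|+d_{k-1}\quad(1\le k<N). \tag{11}$$

**Lemma 1.** $\mathbb E\mathcal E\le A+7\,\mathbb E(D+P)$.

*Proof.* Write $G^k=\mu^k+\chi^k+\nu^k$, where $\nu_u^k$ is the average of the $KB$ sampling errors. Smoothness, (10) and Jensen's inequality give $\|\chi^k\|_*^2\le2d_k^2+2P_k$. The sampling errors are martingale differences, so

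$$\mathbb E\sum_{k<N}\|\nu^k\|_*^2\le\frac{nU\bar\sigma^2}B,\qquad \mathbb E\sum_{k<N}\|\bar\nu^k\|^2\le\frac{n\bar\sigma^2}B .$$

*Residuals.* Put $r^k=G^k-y^k$ and $G^{-1}=0$. The update of $y$ gives two representations:

$$r^k=\sum_{j\le k}(1-a)^{k-j}(G^j-G^{j-1})=G^k-a\sum_{j<k}(1-a)^{k-1-j}G^j .$$

By Young's convolution inequality, on any initial segment the $\ell_2$ norm of $r$ is at most $1/a$ times that of the increments of $G$. It is also at most twice that of $G$.

The map $G\mapsto r$ is linear. Apply the first bound to $\mu$, and the second to $\chi$ and $\nu$. By (9) and (11), the squared increments of $\mu$, including $\|\mu^0\|_*^2$, sum to at most $34A+2D$. Hence

$$S:=\mathbb E\sum_{k<N}\|r^k\|_*^2\le\frac{102A+30\,\mathbb E(D+P)}{a^2}+\frac{12nU\bar\sigma^2}B . \tag{12}$$

*Memory errors.* Put $e^k=h^k-y^k$, so that $e^0=0$. The updates give

$$e^{k+1}=(1-b)e^k+a\xi^k,\qquad v_k-\bar G^k=(1-b/a)\bar e^k+\bar\xi^k, \tag{13}$$

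where $b\le a^2\le a\le1$. Let $E_k$, $X_k$ and $S_k$ be the expectations of $\iota_k\|e^k\|_*^2$, $\iota_k\|\xi^k\|_*^2$ and $\iota_k\|r^k\|_*^2$. By (8) and $b(1+2\omega_B)=1$,

$$X_k\le2\omega_B\Big(S_k+\frac{b^2}{a^2}E_k\Big),$$

$$E_{k+1}\le(1-b)^2E_k+a^2X_k\le(1-b)E_k+2\omega_Ba^2S_k .$$

Thus $\sum E_k\le2\omega_Ba^2S/b$, and

$$\sum X_k\le2\omega_B(1+2\omega_Bb)S\le4\omega_BS.$$

Independence across ACVs gives $\mathbb E[\iota_k\|\bar\xi^k\|^2]=X_k/U$. Averaging the recursion in (13) over $u$, we obtain

$$\mathbb E[\iota_{k+1}\|\bar e^{k+1}\|^2]\le(1-b)\,\mathbb E[\iota_k\|\bar e^k\|^2]+a^2X_k/U .$$

It follows that $\mathbb E\sum_{k<N}\|\bar e^k\|^2\le a^2\min\{n,1/b\}\sum X_k/U=\sum X_k/U$. Since $\bar\xi^k$ is conditionally centered, (13) now gives

$$\mathbb E\sum_{k<N}\|v_k-\bar G^k\|^2\le8\omega_BS/U . \tag{14}$$

*Conclusion.* We have $v_k-\bar\mu^k=(v_k-\bar G^k)+\bar\chi^k+\bar\nu^k$. By (12) and (14),

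$$\mathbb E\mathcal E\le\frac{24\omega_B}{Ua^2}\big(102A+30\,\mathbb E(D+P)\big)+\frac{288\,\omega n\bar\sigma^2}{B^2}+6\,\mathbb E(D+P)+\frac{3n\bar\sigma^2}B .$$

Let $C_0=5000$. By (3), $n\bar\sigma^2/B\le A/C_0$ and $\omega n\bar\sigma^2/B^2\le A/C_0^2$. Also $\omega_B/(Ua^2)\le2/C_0$:

- If $n\le\sqrt U$, use $a^{-2}\le n$ and $\omega_B\le U/(C_0n)$.
- If $n>\sqrt U$, use $a^{-2}\le1+2\omega_B$ and $\omega_B\le\sqrt U/C_0$.

Substituting these bounds proves the lemma. ∎

**Lemma 2.** *Put $Y=\min\{3A,4\sqrt{NA}\,V\}$. On every sample path,*

$$3A\cdot\mathbf 1\{\text{alarm}\}\le\mathcal E+Y,\qquad \sum_{t\text{ in the phase}}\|\nabla f^t(w^t)\|^2\le4B(98A+6\mathcal E+7D).$$

*Proof.* Let $F_k=f^{t_k}-f^{t_k}(x_0)$. Then $F_k\ge-\Delta$ and $F_k(x_0)=0$. Integrating the gradient shift along a segment gives $|F_{k+1}(x)-F_k(x)|\le V_k\|x-x_0\|$. Smoothness gives

$$F_k(x_{k+1})\le F_k(x_k)-\frac{\|v_k\|^2}{4\beta}+\frac{\|v_k-\bar\mu^k\|^2}\beta .$$

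Sum over $k<N$. The function changes only at the points $x_1,\dots,x_{N-1}$, to which (9) applies. Therefore

$$\sum_{k<N}\|v_k\|^2\le4A+4\mathcal E+16\sqrt{NA}\,V .$$

On an alarm the left side exceeds $16A$, which proves the first claim.

For $k\ge1$, (11) gives $\|\bar\mu^k\|\le2\|v_{k-1}\|+d_{k-1}+\|v_{k-1}-\bar\mu^{k-1}\|$. By Cauchy–Schwarz and (9), $\sum_{k<N}\|\bar\mu^k\|^2\le98A+6D+6\mathcal E$. By (10), each of the $2B$ rounds of step $k$ contributes at most $2\|\bar\mu^k\|^2+2d_k^2$. This proves the second claim. ∎

### 3) Summing over phases

Let $J\le I$ be the number of phases. From here on, $\mathcal E,D,P,Y$ denote totals over all phases. Whether a phase takes place is decided before it starts, so Lemma 1 gives

$$\mathbb E\mathcal E\le A\,\mathbb EJ+7\,\mathbb E(D+P).$$

At most $I/n+1$ phases end without an alarm. By Lemma 2,

$$A\,\mathbb EJ\le A(I/n+1)+\tfrac13\big(A\,\mathbb EJ+7\,\mathbb E(D+P)+\mathbb EY\big).$$

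Solve this inequality for $\mathbb EJ$ and apply the second claim of Lemma 2. Since $B\,\mathbb EP=T\mathcal P$, we get

$$\theta\le C\Big[\frac An+\frac{AB}T+\frac BT\,\mathbb E(D+Y)+\mathcal P\Big]. \tag{15}$$

We bound $D+Y$ in two ways. First, $d_k^2\le12\sqrt{nA}\,V_k$ and $N\le n$ give

$$D+Y\le16\sqrt{nA}\,T\bar\varphi .$$

Second, let $W$ be the sum of $V_k^2$ over all steps. Then $D\le W\le2BT\bar\Phi$. Consider a phase with $N$ steps that contributes $W'$ to $W$. It has $V^2\le NW'$, so its contribution to $Y$ is at most

$$(3A)^{1/3}(16NAV^2)^{1/3}\le4A^{2/3}N^{2/3}W'^{1/3}.$$

Hölder's inequality gives $Y\le4A^{2/3}I^{2/3}W^{1/3}$. Inserting each of the two bounds into (15) proves (6).

Finally, let $\bar\varphi\le\varphi$ and $n=\lfloor A/\mathcal R_\omega\rfloor$. If $\mathcal R_\omega=A$, then $n=1$, the algorithm always plays $w^0$, and $\theta\le2A$. Otherwise $\varepsilon=\sqrt{A/n}$ lies in $[\varepsilon_\omega,\sqrt2\,\varepsilon_\omega]$. By (3) and (4),

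$$\frac{AB}T+B\bar\varphi\sqrt{nA}\le5001\,\varepsilon^2\,\mathsf R_\omega(\varepsilon)\Big(\frac1T+\frac\varphi\varepsilon\Big)\le5001\,\varepsilon^2 .$$

Thus (6) gives $\theta\le C(\mathcal R_\omega+\mathcal P)$. ∎

## Appendix B. Proof of Theorem 2

We use randomly rotated chains [15], gradients that reveal a link with small probability [16], and links that alternate between clients [17]. Waiting first for a sample and then for an upload appears in [10]. Spreading a link over many clients is in the spirit of [18], which obtains the analogous square-root factor for individually smooth finite sums.

The additional device is a switch coordinate. It allows a gradient change of order $\varepsilon$ to activate an entire chain, however long that chain is.

Translate so that $w^0=0$. Let $Q(d)=(1+q)d$ with probability $1/(1+q)$, and $Q(d)=0$ otherwise. This quantizer satisfies Assumption 3. An upload then escapes erasure with probability $\gamma=1/(1+\omega_0)$.

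### 1) A chain with a switch

Fix $C^\infty$ functions $s,\psi:\mathbb R\to\mathbb R$ as follows.

- $s$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\psi$ is odd, $0\le\psi'\le1$, $\psi'=1$ on $[-2,2]$, and $\psi'=0$ outside $[-3,3]$. In particular $|\psi|\le3$.

Put $\mathsf b(r)=\int_0^{-r}s(v)\,dv\ge0$ and $D=1+6\max s'$.

Let $1\le M\le U/2$ and $L\ge16$ be integers. A chain has a switch coordinate $y$ and coordinates $z_{j,i}$, arranged in blocks $j=1,\dots,L$ with $i=1,\dots,M$.

Choose $2M$ disjoint groups of $g=\lfloor U/(2M)\rfloor\ge U/(4M)$ ACVs, indexed by $\{0,1\}\times\{1,\dots,M\}$. Group $(j\bmod2,\,i)$ *owns* $z_{j,i}$. An ACV thus owns at most one coordinate of a block, and never owns coordinates of two adjacent blocks. Define

$$m_j=\frac1M\sum_is(\sqrt Mz_{j,i}),\qquad \Gamma_j=s(4m_j),\qquad\Gamma_0=1,$$

$$P_j=3+\sum_i\Big[\frac{\psi(\sqrt Mz_{j,i})}M-\frac{\psi(z_{j,i})}{\sqrt M}\Big].$$

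Let $W_{u,j}=\frac U{g\sqrt M}\psi(z_{j,i})$ if $u$ owns $z_{j,i}$, and let $W_{u,j}=0$ if $u$ owns nothing in block $j$. For $\lambda\in[0,1]$, set

$$\begin{aligned}F_{u,\lambda}(y,z)={}&s(y/L)\sum_{j=1}^L\big[6-\Gamma_{j-1}(P_j+W_{u,j})\big]-\lambda DL\,\psi(y/L)\\&+L\,\mathsf b(y/L)+\frac1M\sum_{j,i}\mathsf b(\sqrt Mz_{j,i}).\end{aligned}$$

Let $F_\lambda$ be the average over $u$. In $F_\lambda$, the factor $P_j+W_{u,j}$ becomes

$$3+\frac1M\sum_i\psi(\sqrt Mz_{j,i})\in[0,6]. \tag{16}$$

**Lemma 3.**

*(i) $F_{u,\lambda}$ is $C\sqrt M$-smooth and has bounded gradient. Also $\|\nabla F_{u,\lambda}(0)\|=D\lambda$ and $\|\nabla F_{u,\lambda}-\nabla F_{u,\lambda'}\|\le D|\lambda-\lambda'|$.*

*(ii) $F_\lambda(0)=0$ and $F_\lambda\ge-3DL\lambda$. Moreover, $\langle\nabla F_\lambda(\zeta),\zeta\rangle$ is bounded below, uniformly in $\zeta=(y,z)$ and $\lambda$.*

*(iii) If $m_L<1/2$, then $\|\nabla F_1\|^2\ge1/2$.*

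*Proof.* (i) The gradient of $m_j$ has $M$ entries of size at most $C/\sqrt M$, and its Hessian is diagonal with bounded entries. So $\Gamma_j$ has value, gradient and Hessian of norm at most $C$. For $P_j+W_{u,j}$, these three norms are at most $C\sqrt M$.

Summands with indices of the same parity depend on disjoint coordinates. The sum over $j$ therefore has value at most $CL\sqrt M$, gradient at most $C\sqrt{LM}$, and Hessian at most $C\sqrt M$ in norm. The first two derivatives of $s(y/L)$ are $O(1/L)$ and $O(1/L^2)$, so the product is $C\sqrt M$-smooth. The remaining terms are $C$-smooth, and the other claims follow from the formula.

(ii) The first two claims follow from (16). The $\mathsf b$ terms contribute nonnegatively to the inner product. Each partial derivative of the other terms is bounded, and vanishes when its own coordinate exceeds $3L$ in absolute value.

(iii) If $y\le-2L$, the $\mathsf b$ term gives $\partial_yF_1\le-1$. If $|y|\le2L$, then (16) gives $\partial_yF_1\le6\max s'-D=-1$.

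If $y>2L$, then $s(y/L)=1$, and every term contributes nonpositively to every $\partial F_1/\partial z_{j,i}$. Take the first $j$ with $m_j<1/2$. Then $\Gamma_{j-1}=1$, and more than $M/2$ indices $i$ satisfy $\sqrt Mz_{j,i}<2$. For each of them, either (16) or the $\mathsf b$ term contributes $-1/\sqrt M$. ∎

### 2) The online instance

Let $H\ge1$ be an integer. Use chains $k=0,\dots,\lceil T/H\rceil-1$ on disjoint sets of coordinates $\zeta^k$, with $d$ coordinates in total. Put

$$\lambda_k(t)=\Big(1-\frac{\operatorname{dist}(t,[kH,(k+1)H])}H\Big)_+,\qquad F_u^t(\zeta)=\sum_kF_{u,\lambda_k(t)}(\zeta^k).$$

The weights sum to at most $2$. Between consecutive rounds at most two weights change, each by $1/H$. Call chain $k$ *live* when $(k-1)H\le t<(k+1)H$. At most two chains are live at a time.

**Stochastic gradients.** In a live chain, let $j^*$ be the largest $j\le L$ with $\Gamma_{j-1}>0$ at the query point. Draw $Z\sim\mathrm{Bernoulli}(\varpi)$ and return

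$$\nabla F_u^t+\Big(1-\frac Z\varpi\Big)\sum_{\text{live chains}}\nabla\big[s(y/L)\,\Gamma_{j-1}W_{u,j}\big]\Big|_{j=j^*}. \tag{17}$$

This vector is unbiased, with variance at most $CM(1-\varpi)/\varpi$.

**Rotation.** Let $O\in\mathbb R^{p\times d}$ have orthonormal columns. For $R>0$, put $\pi(x)=x\,(1-s(\|x\|/R-1))$. This map is the identity on $\|x\|\le2R$ and has norm at most $3R$. Its first and second derivatives have norms at most $C$ and $C/R$. Define

$$\hat F_u^t(x)=F_u^t(O^\top\pi(x))+\tfrac12(\|x\|-R)_+^2,\qquad f_u^t(w)=\varepsilon\ell\,\hat F_u^t(w/\ell).$$

Stochastic gradients of $f_u^t$ are obtained from (17) by the chain rule. As before, dropping the index $u$ denotes the average over ACVs.

By Lemma 3, there is a $G\ge1$, independent of $p$ and $O$, with $\|\nabla F_u^t\|\le G$ and $\langle\nabla F^t(\zeta),\zeta\rangle\ge-G$. Take $R$ to be a large universal multiple of $G$. Then $\hat F_u^t$ is $C\sqrt M$-smooth. We claim that

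$$\lambda_k(t)=1\ \text{ and }\ m_L<\tfrac12\text{ in chain }k\text{ at }O^\top\pi(x)\quad\Longrightarrow\quad\|\nabla\hat F^t(x)\|^2\ge\tfrac14 . \tag{18}$$

For $\|x\|\le R$, this follows from Lemma 3(iii). For $\|x\|\ge2R$, the gradient norm is at least $R-CG\ge1$. In between, $\nabla\hat F^t=O\nabla F^t+\nu x$ for some $\nu\ge0$. Its squared norm is then at least $\frac12-2\nu G+\nu^2R^2\ge\frac12-G^2/R^2\ge\frac14$.

**Scaling.** For a large universal constant $C_1\ge1$, set

$$\ell=\frac{C_1\sqrt M\,\varepsilon}\beta,\qquad L=\Big\lfloor\frac A{C_1^2\sqrt M\,\varepsilon^2}\Big\rfloor,\qquad \varpi=\frac{C_1^2M\varepsilon^2}{\sigma^2+C_1^2M\varepsilon^2}.$$

Suppose $L\ge16$. Then the losses are $\beta$-smooth and the variance is at most $\sigma^2$. The initial gap is at most $6DL\varepsilon\ell\le\Delta$, and $\|\nabla f_u^t(0)\|^2\le C_1^2\varepsilon^2\le A$. So Assumptions 1–4 hold, and we may take

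$$\Phi_u^t\le(C_1\varepsilon/H)^2 . \tag{19}$$

If $H\ge T$, there is only one chain and the instance is static.

### 3) Discovery of coordinates

Draw in advance the $K$ coins $Z$ and the upload outcome for every ACV and round. From these alone we define the set of coordinates that each party *knows*. The sets only grow, and at the start of a round every ACV knows what the CS knows.

The switch of chain $k$ becomes known to all at $\tau_0=\max\{0,(k-1)H\}$. For $j=1,\dots,L$, apply the following rules from round $\tau_{j-1}$ on.

- An owner learns its coordinate of block $j$ at the start of the first round in which one of its coins equals one.
- The CS learns that coordinate at the end of the first round, no earlier than this one, in which the owner's upload is not erased.
- $\tau_j$ is the first round at whose start the CS knows more than $M/4$ coordinates of block $j$. The whole block then becomes known to all.

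These rules define the times $\tau_j$. In addition, all of chain $k$ is made known to everyone at round $(k+1)H$.

**Lemma 4.** *Let $O$ be uniformly random and $p$ sufficiently large. With probability at least $3/4$, the following holds for every query point and every model $w$ chosen by the algorithm. Each coordinate of $O^\top\pi(w/\ell)$ that is unknown to the choosing party has absolute value below $1/\sqrt M$.*

*Proof.* Call a point *regular* if it has the stated property. We first show that, at regular points, (17) is supported on the coordinates known to the ACV and depends only on them.

A chain that is not yet live contributes zero, and a chain that is no longer live is fully known. In a live chain, none of the $m_j$, $P_j$ or $\mathsf b$ terms depends on the unknown coordinates within the regular range. Hence neither do the $\Gamma_j$ or $j^*$.

It remains to examine the terms containing $W_{u,j'}$. Suppose $\tau_{j-1}\le t<\tau_j$; after $\tau_L$ there is nothing to prove.

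- If $j'<j$, the term involves only known coordinates.
- If $j'\ge j+2$, then $\Gamma_{j'-1}=0$ throughout the regular range.
- If $j'=j+1$ and $u$ is an owner in that block, then $u$ owns nothing in block $j$. It knows at most $M/4$ coordinates there, so $\Gamma_j=0$ throughout the regular range.
- If $j'=j$ and $u$ owns a coordinate that it does not know, then $Z=0$ and $\Gamma_j=0$. When $\Gamma_{j-1}>0$, we have $j^*=j$, and (17) cancels the term. When $\Gamma_{j-1}=0$, also $\nabla\Gamma_{j-1}=0$, because $\Gamma_{j-1}\ge0$. The term then has zero gradient.

Now consider an auxiliary run in which unknown coordinates are set to zero before (17) is evaluated. Fix all coins and the algorithm's randomness, so that the known sets are deterministic. By induction, each party's state in this run depends on $O$ only through the columns that the party knows. Indeed, this holds for the returned gradients by the preceding argument. An erased upload carries no information about $O$, and after any other upload the CS knows every coordinate its sender knew.

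Given the known columns, an unknown column is uniform on the unit sphere of a subspace of dimension at least $p-d$. By Chebyshev's inequality, its inner product with $\pi(w/\ell)$ reaches $1/\sqrt M$ in absolute value with probability at most $9R^2M/(p-d)$. There are at most $dT(UK+1)$ pairs of a column and a point.

For large $p$, all points of the auxiliary run are therefore regular with probability at least $3/4$. On that event the two runs coincide. ∎

Define

$$l_*=\max\Big\{1,\ \frac M{4UK\varpi},\ \frac M{4U\gamma},\ \sqrt{\frac M{4UK\varpi\gamma}}\Big\},\qquad H=\lfloor Ll_*/8\rfloor .$$

**Lemma 5.** *For large $p$, every algorithm has $\theta\ge\varepsilon^2/8$ for some $O$.*

*Proof.* A block has at most $U/2$ owners. To deliver its coordinate within $l$ rounds, an owner needs a successful coin and an unerased upload in those rounds. These two events are independent. By Markov's inequality, conditionally on all rounds before $\tau_{j-1}$,

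$$\Pr(\tau_j-\tau_{j-1}\le l)\le\frac{2U}M\min\{1,K\varpi l\}\min\{1,\gamma l\}.$$

The right side is at most $1/2$ for every integer $0\le l<l_*$. So the number of $j$ with $\tau_j-\tau_{j-1}\ge l_*$ dominates a $\mathrm{Binomial}(L,1/2)$ variable. By Chebyshev's inequality, it exceeds $L/4$ with probability at least $1-4/L\ge3/4$. In that case $\tau_L>\tau_0+2H$.

Fix $t$ and let $k=\lfloor t/H\rfloor$, so that $\lambda_k(t)=1$. With probability at least $1/2$, the event above holds for chain $k$ together with the event of Lemma 4. The CS then knows at most $M/4$ coordinates of block $L$, so $m_L\le1/4$ at its model. By (18), $\mathbb E\|\nabla f^t(w^t)\|^2\ge\varepsilon^2/8$. Average over $t$, and choose an $O$ for which $\theta$ is at least its mean. ∎

### 4) Choice of parameters

Let $n=A/\varepsilon^2\ge16C_1^2$. Each of the following choices of $M$ gives $L\ge16$.

- For $M=1$, we have $L\asymp n$ and $l_*\gtrsim1+\sqrt{\omega_0}\,\bar\sigma/\varepsilon+\bar\sigma^2/\varepsilon^2$.
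- For $M=\min\{\lfloor U/2\rfloor,\lfloor(n/(16C_1^2))^2\rfloor\}$, we have $M\asymp\min\{U,n^2\}$. Hence
$$Ll_*\gtrsim\frac n{\sqrt M}\cdot\frac M{U\gamma}\gtrsim\frac{n\omega_0}U\min\{n,\sqrt U\}.$$

The better choice gives $H\ge c_1\mathsf R_{\omega_0}(\varepsilon)$ for a universal $c_1>0$.

Take $\varepsilon=c_2\sqrt{\mathcal R_{\omega_0}}$, where $c_2=\min\{1/(4C_1),\sqrt{c_1/2}\}$. Since $\varepsilon^2\mathsf R_{\omega_0}(\varepsilon)$ is nonincreasing, $H\ge2\mathsf R_{\omega_0}(\varepsilon_{\omega_0})$.

If $\mathsf R_{\omega_0}(\varepsilon_{\omega_0})\ge T/2$, then $H\ge T$ and the instance is static. Otherwise (4) gives

$$\varphi\ge\frac{\varepsilon_{\omega_0}}{2\mathsf R_{\omega_0}(\varepsilon_{\omega_0})}\ge\frac{\varepsilon_{\omega_0}}H\ge\frac{C_1\varepsilon}H,$$

and (19) yields $\Phi_u^t\le\varphi^2$. In both cases, Lemma 5 gives $\theta\ge c_2^2\mathcal R_{\omega_0}/8$. ∎

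## Appendix C. Proof of Theorem 3

(i) Write $\varepsilon=\varepsilon_\omega$. Since $\sigma=0$ and $\varepsilon^2\le A/\sqrt U$, (2) and (3) give

$$B\le5001(1+\omega/\sqrt U)=5001\,\varepsilon^2\mathsf R_\omega(\varepsilon)/A .$$

By (4), $AB/T\le C\varepsilon^2$ and $AB\sqrt{\bar\Phi}\le C\varepsilon^3$. Hence $(A^2B^2\bar\Phi)^{1/3}\le C\varepsilon^2$ and $B^2\bar\Phi\le C\varepsilon^6/A^2\le C\varepsilon^2$. Now apply (6) with $n=T$.

(ii) All ACVs share a loss that depends on one coordinate $w$, with $w^0=0$. Put $\varepsilon^2=2cA/T\le A/8$ and $L=\Delta/(2\varepsilon)$. Let $f'$ equal $-\varepsilon$ on $(-\infty,L]$, increase linearly to $0$ on $[L,2L]$, and vanish afterwards. Then $f$ is $\beta/2$-smooth and satisfies Assumption 4.

On this static instance the algorithm has $\theta\le\varepsilon^2/2$. So some round $t_0\ge1$ has $\Pr(w^{t_0}>L)\ge1/2$.

For the second instance, add to $f$, from round $t_0$ on, the nonnegative function

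$$\frac\beta2\int_0^w\min\{v_+,L\}\,dv .$$

Assumptions 1–4 still hold, and $\bar\varphi=A/(4\varepsilon T)\le\sqrt{A/T}$. The law of $w^{t_0}$ is unchanged, because this model depends only on earlier rounds. For $w>L$, the new derivative is at least $A/(4\varepsilon)-\varepsilon\ge A/(8\varepsilon)$. Therefore

$$\theta\ge\frac1{2T}\cdot\frac{A^2}{64\varepsilon^2}=\frac A{256c}.$$

If the budget $\varphi=\sqrt{A/T}$ is known, Theorem 1 and (5) with $\sigma=\omega=0$ give $\theta\le CAT^{-1/3}$. ∎
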